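# Inexact logarithmic-quadratic proximal methods on arbitrary convex sets and their exact convergence condition

Claude

*Autonomous unpublished manuscript*

**Abstract** The logarithmic-quadratic proximal (LQP) method replaces a constrained proximal subproblem by a system of equations, but it was designed for polyhedral sets. We construct LQP systems for continuous monotone variational inequalities on every closed convex subset of $\mathbb R^n$ with nonempty interior. They reduce to the classical system on the orthant, and on symmetric cones the explicit predictor has a closed form. We extend Yuan's descent and prediction–correction methods to this setting, allowing the proximal parameters $c_k$ to tend to zero and the relative tolerances $r_k$ to tend to infinity. For $n\ge2$, each method converges for all solvable problems, starting points and admissible errors if and only if $\sum_k\min\{(1+r_k)^{-2},\,c_k^2(1+r_k)^{-4}\}=\infty$. We also show that the exact LQP step is a relaxation of a firmly nonexpansive mapping, which gives last-iterate rates under tighter tolerances.

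**Keywords** Variational inequalities · Logarithmic-quadratic proximal · Symmetric cones · Descent · Prediction–correction · Inexact criterion

## 1 Introduction

Let $C\subseteq\mathbb R^n$ be closed and convex with nonempty interior. We seek $x^*\in C$ such that
$$(x-x^*)^TF(x^*)\ge0\qquad\forall x\in C.\tag{1.1}$$
Unless stated otherwise, $F:C\to\mathbb R^n$ is continuous and monotone, and the solution set $\mathcal X^*$ is nonempty. The nonlinear complementarity problem (NCP) is the case $C=\mathbb R^n_+$. Second-order cone and semidefinite complementarity problems are nonpolyhedral cases.

For the NCP, the LQP method of Auslender, Teboulle and Ben-Tiba [3] computes a positive solution of
$$c_kF(x)+x-(1-\mu)x^k-\mu X_k^2x^{-1}=\xi^k,\tag{1.2}$$
where $\mu\in(0,1)$, $X_k=\operatorname{diag}(x^k)$, $x^{-1}$ is the componentwise inverse and $\xi^k$ is an error. The method needs neither a schedule of barrier parameters nor any strengthening of monotonicity. The errors in [3] obey summability conditions on both $\|\xi^k\|$ and $(\xi^k)^Tx^k$. Burachik and Svaiter [8] replaced these by a relative tolerance. Yuan [20] accepted any solution $\tilde x^k$ of (1.2) with
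$$|(\xi^k)^T(x^k-\tilde x^k)|\le\eta\|x^k-\tilde x^k\|^2,\qquad\|\xi^k\|\le r(1+\mu)\|x^k-\tilde x^k\|.\tag{1.3}$$
His main result [20, Theorem 4.2] is the convergence of a descent method and a prediction–correction method for the NCP, with $\eta<1$, fixed $r$ and $c_k\ge c>0$.

The LQP term is built from finitely many affine constraints. Interior proximal methods for nonpolyhedral sets have mostly used Bregman-type distances instead [2,12]. For variational inequalities, their analysis usually requires additional properties such as paramonotonicity [7,12]. There is also a geometric obstacle: a continuous Legendre function with compact domain can satisfy the classical Bregman axioms only if that domain is a polytope [16]. Other approaches keep the constraint in the subproblem, as the Euclidean hybrid methods [1,11,17] do, or control a separate barrier or smoothing parameter [9,15].

Our starting point is that, in one variable, the regularization in (1.2) equals
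$$(1+\mu)(x-x^k)-\mu\,(x-x^k)^2/x.$$
It is thus a linear term plus a barrier gradient weighted by the squared step, and this description does not involve polyhedrality. We use it to improve [20, Theorem 4.2] in three ways.

1. **The feasible set.** Both methods converge on every $C$ as above and for every $\mu>0$. They can be run with interior iterates only. To our knowledge, this is the first extension of (1.2) to all such sets that retains convergence of the whole sequence under monotonicity alone.
2. **The criterion.** We replace $r$ by any sequence $r_k\ge0$ and allow any $c_k>0$. For $n\ge2$, convergence on all solvable problems holds exactly when
$$\sum_{k=0}^\infty\sigma_k^2=\infty,\qquad\sigma_k:=\frac1{1+r_k}\min\Big\{1,\frac{c_k}{1+r_k}\Big\}.\tag{1.4}$$
This strengthens [20] already for the NCP. With constant $c_k$, the tolerance $r_k=k^a$ is admissible if and only if $a\le1/4$.
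3. **The last iterate.** With constant $c_k$ and square-summable relative errors, the residual of the descent method is $o(k^{-1/2})$.

The step size and the contraction argument follow [20]. Reading a barrier gradient as an approximate normal vector, within the hybrid framework of [17], is an idea used in [15]. For bounded $r_k$, (1.4) becomes the condition $\sum c_k^2=\infty$ of Brézis and Lions [5] for the exact proximal point algorithm.

Section 2 constructs the LQP systems. Sections 3 and 4 present the two methods and their contractive properties. Section 5 proves that (1.4) is sufficient and necessary. Section 6 treats rates, and Sect. 7 concludes.

## 2 The LQP system on a convex set

Let $P_C$ be the Euclidean projection onto $C$. The symbol $\Delta$ denotes the difference between two instances of a quantity.

**Definition 2.1** A mapping $\Pi:\mathbb R^n\times\mathbb R^n\to C$ is an *LQP smoothing* of $C$ if, writing $p=\Pi(b,t)$:

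(a) $\Pi(b,0)=P_C(b)$;

(b) $\Delta p^T(\Delta p-\Delta b)\le\|\Delta t\|^2$ for any two arguments;

(c) $p\in\operatorname{int}C$ whenever $p+\theta t\in\operatorname{int}C$ for some $\theta>0$.

Property (b) gives $\|\Delta p\|\le\|\Delta b\|+\|\Delta t\|$. Comparing with $\Pi(z,0)=z$ gives
$$(p-z)^T(p-b)\le\|t\|^2\qquad\forall z\in C.\tag{2.1}$$
In particular,
$$\|p-b\|\le\|t\|^2/\varrho\quad\text{if $C$ contains the ball of radius $\varrho$ about $p$.}\tag{2.2}$$

We give two constructions. For the first, write $C=C_1\times\dots\times C_m$, where $m=1$ is allowed. Let $h_i$ be continuous and concave on $C_i$, positive in its interior and zero on its boundary. Such a function always exists: take the distance to the boundary, or $h_i\equiv1$ if $C_i$ is a whole space. Smoothing a projection by a barrier goes back at least to [9]. What we need is the joint inequality (b).

**Lemma 2.1** *Define $\Pi$ blockwise by $\Pi_i(b,t)=P_{C_i}(b_i)$ if $t_i=0$, and otherwise by*
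$$\Pi_i(b,t)=\operatorname*{argmin}_{p\in C_i}\Big\{\tfrac12\|p-b_i\|^2-\|t_i\|^2\log h_i(p)\Big\}.$$
*Then $\Pi$ is an LQP smoothing of $C$.*

*Proof* It suffices to treat one block. For $t\ne0$ the objective is closed and strongly convex, so it has a unique minimizer $p$, and $h(p)>0$. This proves (c), and (a) holds by definition.

Let $t\neq0$, $p'\in C$ and $s\in(0,1)$. Concavity gives $h(p+s(p'-p))\ge(1-s)h(p)+sh(p')$. Compare the objective values at $p$ and $p+s(p'-p)$, divide by $s$ and let $s\downarrow0$. This yields
$$(p-p')^T(p-b)\le\|t\|^2\big(1-h(p')/h(p)\big).$$
For $t=0$ the left side is nonpositive.

Now let $p'=\Pi(b',t')$ and add the inequalities for $p$ and $p'$. If $t=0$ or $t'=0$, (b) follows at once. Otherwise, with $\lambda=h(p')/h(p)$, the sum is at most
$$\|t\|^2+\|t'\|^2-\lambda\|t\|^2-\lambda^{-1}\|t'\|^2\le(\|t\|-\|t'\|)^2\le\|t-t'\|^2.\qquad\square$$

For the second construction, let $C$ be a symmetric cone. Thus $C$ is the cone of squares of a Euclidean Jordan algebra $(\mathbb R^n,\circ)$ with unit $e$, and the operators $L_v=v\circ(\cdot)$ are symmetric. The main example is the semidefinite cone with $X\circ Y=(XY+YX)/2$. We use the spectral theorem, the self-duality of $C$ and the following facts [10, Chaps. II–III]:

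- The operator $Q_v=2L_v^2-L_{v^2}$ maps $C$ into $C$.
- For $v\in\operatorname{int}C$, both $L_v$ and $Q_v$ are positive definite, and $Q_{v^{-1/2}}=Q_v^{-1/2}$.

**Lemma 2.2** *On a symmetric cone, $\Pi(b,t)=\frac12\big(b+\sqrt{b^2+4t^2}\big)$ is an LQP smoothing.*

*Proof* Put $p=\Pi(b,t)$ and $w=p-b$. Then $p+w\in C$ and $p\circ w=t^2$.

Suppose that $p\circ f=\lambda f$ for a nonzero idempotent $f$. Then $0\le f^Tt^2=\lambda f^Tw$. If $\lambda<0$, this gives $f^T(p+w)<0$, which is impossible. Hence $p\in C$. If $\lambda=0$, then $f^Tt^2=0$, and the spectral decomposition of $t$ gives $f^Tt=0$. So $f^T(p+\theta t)=0$ for all $\theta$, which proves (c). Property (a) is the formula $P_C(b)=(b+|b|)/2$.

Since $4\Delta p^T\Delta w=\|\Delta\sqrt{b^2+4t^2}\|^2-\|\Delta b\|^2$, property (b) follows if $(a,b)\mapsto\sqrt{a^2+b^2}$ is nonexpansive. For $\varepsilon>0$ put
$$q=\sqrt{a^2+b^2+\varepsilon e},\qquad\Phi=Q_{q^{-1/2}}(Q_a+Q_b+\varepsilon I)Q_{q^{-1/2}}.$$
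The operator $\Phi$ is symmetric, maps $C$ into $C$, and fixes the interior point $q$. Every vector lies in some bounded order interval $[-\lambda q,\lambda q]$, and $\Phi$ maps this interval into itself. The powers of $\Phi$ are therefore bounded, so $\Phi\preceq I$ and $Q_a+Q_b\preceq Q_q$. Adding $L_{a^2}+L_{b^2}\preceq L_{q^2}$ gives
$$L_a^2+L_b^2\preceq L_q^2.$$
The derivative of $q$ with respect to $(a,b)$ is $L_q^{-1}[L_a\ \ L_b]$, which therefore has norm at most one. Let $\varepsilon\downarrow0$. $\square$

For matrices, the inequality $Q_a+Q_b\preceq Q_q$ also follows from the concavity theorem of Wigner and Yanase [19]. Lipschitz continuity of $\sqrt{a^2+b^2}$ for the semidefinite and second-order cones is shown in [18]. Here the constant must be exactly one.

From now on, fix an LQP smoothing $\Pi$ and $\mu>0$. Given $c>0$, a center $x$ and an error $\xi$, the *LQP system* for $\tilde x$ is
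$$\tilde x=\Pi(\tilde x-w,\sqrt\mu\,u),\qquad\text{where}\quad u=x-\tilde x,\quad w=cF(\tilde x)-(1+\mu)u-\xi.\tag{2.3}$$
By (c), $\tilde x$ is interior whenever $x$ is.

**Remark 2.1** Let $x\in\operatorname{int}C$. In Lemma 2.1, with each $h_i$ differentiable in the interior, (2.3) is the following system of equations on $\operatorname{int}C$:
$$cF_i(\tilde x)+(1+\mu)(\tilde x_i-x_i)-\mu\|\tilde x_i-x_i\|^2\,\nabla\log h_i(\tilde x_i)=\xi_i,\qquad i=1,\dots,m.$$
For $C_i=\mathbb R_+$ and $h_i(s)=s$, this is (1.2).

In Lemma 2.2, (2.3) says that $\tilde x,w\in C$ and $\tilde x\circ w=\mu u^2$. For interior $\tilde x$ the equation forces $w\in C$, as one sees by pairing it with the spectral idempotents of $w$. So the system becomes
$$cF(\tilde x)+\tilde x-(1-\mu)x-\mu L_{\tilde x}^{-1}x^2=\xi,\qquad\tilde x\in\operatorname{int}C,\tag{2.4}$$
which is again (1.2) on the orthant.

**Lemma 2.3** *For every $(x,\xi)\in\mathbb R^n\times\mathbb R^n$, system (2.3) has exactly one solution. For fixed $c$, any two instances satisfy*
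$$\|\Delta u\|^2\le(1+\mu)\Delta x^T\Delta u+\Delta\tilde x^T\Delta\xi.\tag{2.5}$$

*Proof* Property (b) gives $\Delta\tilde x^T\Delta w\le\mu\|\Delta u\|^2$. Since $F$ is monotone,
$$-(1+\mu)\Delta\tilde x^T\Delta u-\Delta\tilde x^T\Delta\xi\le\mu\|\Delta u\|^2.$$
Substituting $\Delta\tilde x=\Delta x-\Delta u$ in the first term gives (2.5), and hence uniqueness.

For existence, define a continuous mapping of $\mathbb R^{2n}$ by
$$\Psi(b,u)=\big(p+u,\ cF(p)-(1+\mu)u-p+b\big),\qquad p=\Pi(b,\sqrt\mu\,u).$$
If $\Psi(b,u)=(x,\xi)$, then $p$ solves (2.3), with $u=x-p$ and $b=p-w$. Thus $\Psi$ is injective. Apply (2.5) against one fixed instance. It shows that bounded $(x,\xi)$ give bounded $u$ and $p$, and then bounded $b$. So $\Psi$ is proper and its image is closed. The image is open by invariance of domain, and hence is all of $\mathbb R^{2n}$. $\square$

## 3 The derived descent method

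Fix $\eta\in(0,1)$, $\gamma\in(0,2)$ and $x^0\in C$. Iteration $k$ has the following steps.

**Step 0** Choose $c_k>0$ and $r_k\ge0$.

**Step 1** (Inexact LQP step) Find $\tilde x^k$ and $\xi^k$ satisfying (2.3) with $x=x^k$ and $c=c_k$, such that $u^k=x^k-\tilde x^k$ obeys
$$-(\xi^k)^Tu^k\le\eta\|u^k\|^2,\qquad\|\xi^k\|\le r_k(1+\mu)\|u^k\|.\tag{3.1}$$
Stop if $u^k=0$. Otherwise set
$$d^k=u^k+\frac{\xi^k}{1+\mu},\qquad\varphi_k=\frac{\|u^k\|^2+(u^k)^T\xi^k}{1+\mu},\qquad\alpha_k=\frac{\gamma\varphi_k}{\|d^k\|^2},$$
and choose any $t^k$ with $\|t^k\|^2\le\frac14(2-\gamma)\alpha_k\varphi_k$.

**Step 2** (Descent step) Set $x^{k+1}=\Pi(x^k-\alpha_kd^k,\ t^k)$.

If $u^k=0$, then $\xi^k=0$ and $x^k=P_C(x^k-c_kF(x^k))$, so $x^k\in\mathcal X^*$. We therefore consider infinite sequences. Write
$$R_k=1+r_k,\qquad m_k=\min\{1,c_k/R_k\},\qquad v^k=\frac{c_kF(\tilde x^k)}{1+\mu}=d^k+\frac{w^k}{1+\mu},$$
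so that $\sigma_k=m_k/R_k$. By (3.1),
$$(u^k)^Td^k\ge\varphi_k\ge\frac{1-\eta}{1+\mu}\|u^k\|^2,\qquad\|d^k\|\le R_k\|u^k\|.\tag{3.2}$$
In particular, $\alpha_k$ is well defined and positive.

**Remark 3.1** With $C=\mathbb R^n_+$ and $t^k=0$, this is the descent method of [20] under a weaker criterion. The projection may then put $x^{k+1}$ on the boundary, where (2.3) remains solvable. To keep all iterates interior, start in $\operatorname{int}C$. Then take $t^k$ with nonzero blocks in Lemma 2.1, or a positive multiple of $e$ in Lemma 2.2.

**Remark 3.2** By Lemma 2.3, Step 1 can always be carried out with $\xi^k=0$. If $F$ is $L$-Lipschitz, one may instead solve the exact system for the constant mapping $F(x^k)$. This corresponds to $\xi^k=c_k(F(\tilde x^k)-F(x^k))$, and (3.1) holds when $c_kL\le\min\{\eta,r_k(1+\mu)\}$. On a symmetric cone with $x^k$ interior, (2.4) then has the explicit solution
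$$\tilde x^k=\tfrac12\Big(b+\sqrt{b^2+4\mu(x^k)^2}\Big),\qquad b=(1-\mu)x^k-c_kF(x^k).$$

**Lemma 3.1** *For every $z\in C$,*
$$(x^k-z)^Td^k\ge\varphi_k+(\tilde x^k-z)^Tv^k.\tag{3.3}$$

*Proof* By (2.1) and (2.3),
$$(\tilde x^k-z)^Tw^k\le\mu\|u^k\|^2.\tag{3.4}$$
Hence $(\tilde x^k-z)^Td^k\ge(\tilde x^k-z)^Tv^k-\frac\mu{1+\mu}\|u^k\|^2$. Add the identity $(u^k)^Td^k=\varphi_k+\frac\mu{1+\mu}\|u^k\|^2$. $\square$

**Theorem 3.1** *For every $z\in C$, the descent method satisfies*
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\tfrac12(2-\gamma)\alpha_k\varphi_k-2\alpha_k(\tilde x^k-z)^Tv^k.\tag{3.5}$$

*Proof* We prove (3.5) for $x^{k+1}=\Pi(x^k-\alpha_kg,t^k)$ whenever $g$ satisfies
$$(x^{k+1}-z)^Tg\ge(x^{k+1}-x^k)^Td^k+\varphi_k+(\tilde x^k-z)^Tv^k.\tag{3.6}$$
For $g=d^k$, this condition is (3.3).

Inequality (2.1), applied to $x^{k+1}$, can be written as
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\|x^{k+1}-x^k\|^2-2\alpha_k(x^{k+1}-z)^Tg+2\|t^k\|^2.$$
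Insert (3.6) and use
$$-\|x^{k+1}-x^k\|^2-2\alpha_k(x^{k+1}-x^k)^Td^k\le\alpha_k^2\|d^k\|^2=\gamma\alpha_k\varphi_k.$$
The bound on $\|t^k\|^2$ then gives (3.5). $\square$

## 4 The derived prediction–correction method

Steps 0 and 1 are unchanged, and $\tilde x^k$ serves as the predictor.

**Step 2** (Correction step) Set $x^{k+1}=\Pi\big(x^k-\alpha_k\frac{c_k}{1+\mu}F(\tilde x^k),\ t^k\big)$.

With $C=\mathbb R^n_+$ and $t^k=0$, this is the second method of [20].

**Theorem 4.1** *The prediction–correction method also satisfies (3.5) for every $z\in C$.*

*Proof* Lemma 3.1 at the point $x^{k+1}\in C$ gives
$$(x^{k+1}-\tilde x^k)^Tv^k\ge(x^{k+1}-x^k)^Td^k+\varphi_k.$$
Adding $(\tilde x^k-z)^Tv^k$ gives (3.6) with $g=v^k$. $\square$

## 5 Convergence

For $x^*\in\mathcal X^*$, monotonicity gives
$$(x-x^*)^TF(x)\ge0\qquad\forall x\in C.\tag{5.1}$$
By (3.2) and (3.5), both methods therefore satisfy
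$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\rho\,\frac{\|u^k\|^2}{R_k^2},\qquad\rho=\frac{\gamma(2-\gamma)(1-\eta)^2}{2(1+\mu)^2}.\tag{5.2}$$
We measure accuracy by the residual
$$E_k=\|x^k-\tilde x^k\|+\|\tilde x^k-P_C(\tilde x^k-F(\tilde x^k))\|.$$

**Lemma 5.1** $E_k\le(2+\mu+\sqrt\mu)\,\|u^k\|/m_k$.

*Proof* Let $z=P_C(\tilde x^k-F(\tilde x^k))$ and $\delta=\|\tilde x^k-z\|$. The projection inequality, (3.2) and (3.4) give
$$\delta^2\le(\tilde x^k-z)^TF(\tilde x^k)\le\frac{(1+\mu)R_k\|u^k\|\,\delta+\mu\|u^k\|^2}{c_k}.$$
Hence $\delta\le\big((1+\mu)R_k/c_k+\sqrt{\mu/c_k}\big)\|u^k\|$. Each of $1$, $R_k/c_k$ and $c_k^{-1/2}$ is at most $1/m_k$. $\square$

**Theorem 5.1** *For either method,*
$$\sum_{k=0}^\infty\sigma_k^2E_k^2\le\rho^{-1}(2+\mu+\sqrt\mu)^2\operatorname{dist}(x^0,\mathcal X^*)^2.\tag{5.3}$$
*If (1.4) holds, then $\{x^k\}$ converges to a solution of (1.1).*

*Proof* Summing (5.2) and using Lemma 5.1 gives (5.3). Under (1.4) it follows that $\liminf E_k=0$. The sequence $\{x^k\}$ is bounded by (5.2), so along some subsequence $E_k\to0$ and $x^k\to x^\infty$. Along it, $\tilde x^k\to x^\infty$ as well. By continuity $x^\infty=P_C(x^\infty-F(x^\infty))$, that is, $x^\infty\in\mathcal X^*$. By (5.2), $\|x^k-x^\infty\|$ is nonincreasing, so the whole sequence converges. $\square$

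Theorem 4.2 of [20] is contained in the case $C=\mathbb R^n_+$, $t^k=0$, $r_k\equiv r$ and $c_k\ge c$.

**Remark 5.1** Provided Step 1 can be carried out, the convergence proof covers two further classes.

(i) Monotonicity entered only through (5.1). Thus $F$ may be any continuous mapping that satisfies (5.1) at every solution, such as a pseudomonotone one. See [6] for the Euclidean proximal method under this condition.

(ii) $F$ may be a set-valued maximal monotone operator whose domain meets $\operatorname{int}C$, with $F(\tilde x^k)$ read as a selected value. By (5.2) and (1.4), there is a subsequence with $\|u^k\|/m_k\to0$ and $x^k\to x^\infty$. For $z\in C$, $g\in F(z)$ and $\nu$ in the normal cone $N_C(z)$,
$$(\tilde x^k-z)^T(g+\nu)\le\frac{(1+\mu)R_k\|u^k\|\,\|\tilde x^k-z\|+\mu\|u^k\|^2}{c_k}\to0$$
along it. Since $F+N_C$ is maximal monotone by Rockafellar's sum theorem [4], $x^\infty$ is a zero of $F+N_C$. Then (5.2) gives convergence.

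We next show that (1.4) cannot be weakened on any set $C$ of dimension at least two.

**Theorem 5.2** *Let $n\ge2$, and let $c_k>0$ and $r_k\ge0$ be given with $\sum\sigma_k^2<\infty$. Then there are an affine monotone $F$ with $\mathcal X^*\ne\emptyset$ and a point $x^0\in\operatorname{int}C$ with the following property. For either method and any admissible $t^k$, Step 1 can be carried out with $(\xi^k)^Tu^k=0$ so that no cluster point of $\{x^k\}$ is a solution.*

*Proof* Let $C$ contain the ball of radius $2\varrho$ about a point $x^*$. Identify the plane of the first two coordinates with $\mathbb C$. Let $J$ be multiplication by $i$ on this plane and zero on its orthogonal complement. Put $F(x)=J(x-x^*)$, and let $y^k$ be the planar part of $x^k-x^*$. Choose $x^0-x^*$ in the plane with small norm $\varepsilon\in(0,\varrho)$. The constants in $O(\varepsilon)$ below depend only on $\mu$ and $\varrho$.

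Let $\tilde x^k$ be the exact LQP solution for the monotone mapping
$$x\mapsto F(x)+(1+\mu)r_kc_k^{-1}J(x-x^k).$$
It solves (2.3) for $F$ with $\xi^k=(1+\mu)r_kJu^k$. This error is orthogonal to $u^k$ and satisfies (3.1). By (5.2), $\|x^k-x^*\|\le\varepsilon$ for all $k$. An interior solution is a zero of $F$, so it suffices to prove that $\inf_k\|y^k\|>0$.

Fix $k$ with $y^k\neq0$ and drop the index. Put $\bar c=c/(1+\mu)$ and $\bar w=w/(1+\mu)$. We have $d=(I+rJ)u=v-\bar w$ and $v=\bar cJ(y-u)$. The planar vector
$$\hat u=\frac{i\bar c}{1+i(r+\bar c)}\,y$$
satisfies
$$\|\hat u\|\le\min\{1,\sqrt2\,m_k\}\|y\|,\qquad(I+(r+\bar c)J)(\hat u-u)=\bar w.$$
Take the inner product with $\hat u-u$, and apply (3.4) at $z=x^k-\hat u\in C$:
$$\|\hat u-u\|^2=(\hat u-u)^T\bar w\le\tfrac\mu{1+\mu}\|u\|^2.$$
Consequently
$$\|\hat u-u\|\le\|\bar w\|,\qquad\|u\|\le2(1+\mu)\|\hat u\|\le2(1+\mu)\varepsilon.\tag{5.4}$$

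For small $\varepsilon$, both $\tilde x^k$ and $x^{k+1}$ lie within $\varrho$ of $x^*$. Apply (2.2) to each, noting that $\|t^k\|^2\le\alpha\|u\|^2$. For either method we get
$$\|\bar w\|\le\|u\|^2/\varrho,\qquad x^{k+1}=x^k-\alpha(v+q)\quad\text{with}\quad\|q\|\le2\|u\|^2/\varrho.\tag{5.5}$$
Thus $\hat u-u$, $\bar w$ and $q$ all have norm $O(\varepsilon)\|u\|$.

Since $\hat u$ is planar, $\|Ju\|\ge\|u\|/2$ for small $\varepsilon$. Hence
$$\|d\|^2=\|u\|^2+r^2\|Ju\|^2\ge R_k^2\|u\|^2/8,\qquad\alpha\le16/R_k^2.$$
Moreover, $(\tilde x^k-x^*)^Tv=0$ gives $y^Tv=u^Tv=\|u\|^2+u^T\bar w$. By (5.5), $y^T(v+q)\le2\|u\|^2$ for small $\varepsilon$. Together with (5.4), this yields
$$\|y^{k+1}\|^2\ge\|y^k\|^2-4\alpha\|u\|^2\ge\big(1-512(1+\mu)^2\sigma_k^2\big)\|y^k\|^2.\tag{5.6}$$

Choose $k_0$, independent of $\varepsilon$, so that the factor in (5.6) is at least $1/2$ for $k\ge k_0$. The product of these factors is positive, so it remains to ensure that $y^{k_0}\ne0$. By (5.4) and (5.5),
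$$\|v+q-\zeta_ky\|=O(\varepsilon)\,|\zeta_k|\,\|y\|,\qquad\zeta_k=\frac{i\bar c(1+ir)}{1+i(r+\bar c)}.$$
The number $\zeta_k$ has positive imaginary part and does not depend on $\varepsilon$. So, for small $\varepsilon$ and each of the finitely many $k<k_0$, the planar part of $v+q$ is not a real multiple of $y^k$. Hence $y^{k+1}\ne0$ for these $k$. $\square$

**Remark 5.2** The errors in this proof also satisfy the two-sided angle condition in (1.3). For $r_k=k^a$ with $a\ge0$, Theorems 5.1 and 5.2 give the threshold $a\le1/4$ when $c_k$ is constant, and $a\le1/2$ when $c_k\ge1+r_k$. No choice of $c_k$ compensates for $a>1/2$.

## 6 Nonexpansiveness and last-iterate rates

Nonergodic rates for LQP-regularized splitting on the orthant appear in [13]. On a general set, we derive such rates from the following structure. Fix $c>0$ and let $S(x)$ be the solution of (2.3) with $\xi=0$.

**Theorem 6.1** *The mapping $G=(I-S)/(1+\mu)$ is firmly nonexpansive on $\mathbb R^n$, and its zero set is $\mathcal X^*$. In particular, $S$ is nonexpansive for $\mu\le1$. The solution of (2.3) with error $\xi$ satisfies $\|\tilde x-S(x)\|\le\|\xi\|$.*

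*Proof* With $\Delta\xi=0$, inequality (2.5) reads $\|\Delta G\|^2\le\Delta x^T\Delta G$. With $\Delta x=0$, it gives $\|\Delta\tilde x\|\le\|\Delta\xi\|$. Finally, $S(x)=x$ is equivalent to $x=P_C(x-cF(x))$. $\square$

**Theorem 6.2** *In the descent method, suppose that $c_k\equiv c$, $\sum r_k^2<\infty$ and $\|t^k\|\le r_k\|u^k\|$. Then $E_k=o(k^{-1/2})$.*

*Proof* The mapping $T=P_C\circ(I-\gamma G)$ is a composition of averaged mappings, so it is averaged [4]. Hence there is $\beta>1/2$ such that $s=x-T(x)$ satisfies $\Delta x^T\Delta s\ge\beta\|\Delta s\|^2$.

Put $s^k=x^k-T(x^k)$, $\hat u^k=x^k-S(x^k)$ and $\theta=\gamma/(1+\mu)$. The projection inequality, tested at $S(x^k)\in C$, gives $(s^k-\theta\hat u^k)^T(s^k-\hat u^k)\le0$. Therefore
$$\min\{1,\theta\}\|\hat u^k\|\le\|s^k\|\le\max\{1,\theta\}\|\hat u^k\|.$$
By Theorem 6.1, $\|u^k-\hat u^k\|\le(1+\mu)r_k\|u^k\|$. Since $r_k\to0$, the norms of $u^k$, $\hat u^k$ and $s^k$ are comparable for large $k$, and $\|\alpha_kd^k-\theta\hat u^k\|=O(r_k)\|u^k\|$. Thus
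$$x^{k+1}=x^k-s^k+q^k,\qquad\|q^k\|=O(r_k)\|s^k\|.$$
With $\Delta s=s^{k+1}-s^k$, we obtain
$$\|s^{k+1}\|^2\le\|s^k\|^2+2\Delta s^Tq^k-(2\beta-1)\|\Delta s\|^2\le\big(1+O(r_k^2)\big)\|s^k\|^2.$$
So there is $M$ with $\|s^k\|^2\le M\|s^j\|^2$ for all large $j$ and all $k\ge j$. By (5.2), $\sum\|s^j\|^2<\infty$. Hence $k\|s^k\|^2\le2M\sum_{j\ge k/2}\|s^j\|^2\to0$, and Lemma 5.1 completes the proof. $\square$

The original method of [3] extends as well, and needs only one of its two summability conditions.

**Corollary 6.1** *Let $x^0\in\operatorname{int}C$.*

(1) *Let $\mu<1$, $\sum c_k^2=\infty$ and $\sum\|\xi^k\|<\infty$. If $x^{k+1}$ solves (2.3) with data $(c_k,x^k,\xi^k)$, then $\{x^k\}$ converges to a solution.*

(2) *Let $\mu\le1$, let $c$ be fixed, and set $\tilde x^k=S(x^k)$ and $x^{k+1}=\frac1{k+2}x^0+\frac{k+1}{k+2}\tilde x^k$. Then $E_k=O(1/k)$.*

*In both cases all iterates are interior.*

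*Proof* Interiority follows from Definition 2.1(c).

(1) The exact solution $\hat x^k$ is the descent iterate for $r_k=0$, $t^k=0$ and $\gamma=1+\mu$, so (5.2) holds with $\hat x^k$ in place of $x^{k+1}$ and $\tilde x^k$. Also $\|x^{k+1}-\hat x^k\|\le\|\xi^k\|$. Hence $\|x^k-x^*\|$ converges for every $x^*\in\mathcal X^*$, and $\sum\|x^k-\hat x^k\|^2<\infty$. As in Theorem 5.1, some cluster point is a solution, and it is then the limit.

(2) Lieder [14] proved that this iteration satisfies $\|x^k-S(x^k)\|\le2\|x^0-x^*\|/(k+1)$ for every nonexpansive $S$ with a fixed point $x^*$. Apply Theorem 6.1 and Lemma 5.1. $\square$

## 7 Conclusion

Weighting a barrier gradient by the squared step extends the LQP system, and the two hybrid methods of [20], to every closed convex set with nonempty interior. For fixed $\eta$ and $\gamma$, and in dimension at least two, condition (1.4) describes exactly the proximal parameters and tolerances that guarantee convergence. The last-iterate rates of Sect. 6 need tighter errors than Theorem 5.1, and we obtained a closed-form predictor only for symmetric cones. The numerical behavior of the new systems has not been tested.
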